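# Delays Can Help ε-Greedy Interest Forwarding: Exact Regret Exponents under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit model of interest forwarding of Avrachenkov and Jacko, in which the cost of an action is also the time needed to observe it. Assume finite mean delays and a unique best router. We show that the tuned ε-greedy algorithm has logarithmic regret for some tuning if and only if the delay of the best router has an exponential moment. Suppose next that this delay has a regularly varying tail of index $\alpha>1$, and that the gap $\Delta$ between the two best mean delays is not an integer number of slots. We prove that the smallest regret exponent of ε-greedy, over all deterministic exploration schedules that do not depend on the horizon, is

$$\max\left\{\frac1{1+\lceil\Delta\rceil(\alpha-1)},\ \frac{\alpha+2-\sqrt{(\alpha+2)^2-8}}4\right\}.$$

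If the costs are revealed instantly, the smallest exponent is $1/\alpha$. Thus, for $\Delta>1$, the delays reduce the regret of this family of algorithms by a power of the horizon.

**Key-words:** Content Centric Networks, Interest Forwarding, Bandits with Delays, Heavy Tails, Lower Bounds

## 1 Introduction

In a Content Centric Network (CCN), a chunk of content is requested by sending an interest to a neighbour router. The neighbours have different response times, which the sender has to learn from the replies. Avrachenkov and Jacko [1] modelled this as a multi-armed bandit whose costs are the feedback delays. They adapted the tuned ε-greedy algorithm of [2] by averaging over the answered interests only. For bounded delays, they gave an exponential bound on the error after the initial exploratory phase and a logarithmic bound on the regret. They concluded that delays do little harm.

Here we ask how far these guarantees extend to unbounded delays, and how much a better exploration schedule can recover when they fail. For a unique best router with a regularly varying delay and a non-integer gap, we prove a lower bound for every deterministic schedule and give a schedule that attains its exponent. If the gap exceeds one slot, this exponent is strictly smaller than what any such schedule achieves *without* delay. The reason is that an outlier of size $y$ is reported $y$ slots late, and by then a router in use has received about $y$ further interests, which dilute it.

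Work after [1] has covered unbounded delays with bounded payoffs [3, 4], and bounded delays proportional to the payoffs [5]. In those regret bounds the delay appears as a penalty. The closest model is that of Schlisselberg et al. [5], whose bounds require a finite maximal delay. For heavy tails without delay, sample means with scheduled exploration give regret $O(T^{1/q})$ under a $q$-th moment [6], and their probability of error decays only as a power [7]. Robust estimators restore logarithmic regret in that setting when a moment bound is known [8]. Our lower bounds concern the ε-greedy family with plain averages, not all policies.

One of our two lower-bound constructions uses the known principle that a rare event is caused by the fewest possible large values. See Borst and Zwart [9] for queues, and Kerriou and Mörters [10] for truncated sums. The other construction is a cascade of outliers on different time scales, sustained by the decisions of the algorithm. To our knowledge, the cascade, the matching upper bound and the resulting exponents are new.

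Section 2 describes the model. Section 3 treats the initial phase. Section 4 contains the main results, on regret, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and forwarding strategies

In each slot $t=0,1,\dots$ one interest is sent to one of $K\ge2$ routers. The $l$-th interest sent to router $j$ has delay $X_{j,l}\in\{1,2,\dots\}$. All delays are independent, and those of router $j$ have a common distribution with finite mean $\mu_j$. An interest sent in slot $s$ with delay $x$ is *answered at slot $t$* if $s+x\le t$.

We assume throughout that the best router, denoted by $*$, is unique. Router 2 is a second best one, and $\Delta=\mu_2-\mu_*>0$. We write $X_l=X_{*,l}$, and $X$ for a generic delay of the best router.

Let $N_j(t)$ be the number of interests sent to $j$ before slot $t$, and put $N(t)=N_*(t)$. Let $\overline X_j(t)$ be the average delay of those that are answered at slot $t$. If there are none, it takes an arbitrary fixed value in $[0,\infty]$.

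**Algorithm ε-greedy with a general schedule**

1. **Initialization:** Fix $t_0\ge K$ and deterministic numbers $\varepsilon_t\in[0,1]$ for $t\ge t_0$. In the first $t_0$ slots, use either Round Robin in a uniformly random order or independent uniform choices.
2. **For each slot $t\ge t_0$:** with probability $\varepsilon_t$, choose a router uniformly at random. Otherwise choose a router minimizing $\overline X_j(t)$, breaking ties arbitrarily.

We call $t_0$ and $(\varepsilon_t)$ the *schedule*. The tuned algorithm of [1] has $\varepsilon_t=\min\{1,\varepsilon_0/t\}$. The initial slots and the slots with a uniform choice are *exploratory*, and the others are *greedy*.

Let $Z(t)$ be the number of exploratory interests sent to $*$ before slot $t$, and let $n(t)=\mathbb E Z(t)$. As in [1], the regret is the expected number of interests sent to suboptimal routers:

$$R(T)=T-\mathbb E N(T)\ \ge\ (K-1)\,n(T).\tag{1}$$

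Most of our results use the following condition, which concerns the best router only.

**(RV)** There is $\alpha>1$ such that $\mathbb P[X>zx]/\mathbb P[X>x]\to z^{-\alpha}$ as $x\to\infty$, for every $z>0$.

As an example, take two routers. The first has $\mathbb P[X\ge x]=x^{-3/2}$ for $x=1,2,\dots$, with mean about 2.61, and the second has a constant delay. Table 1 shows the smallest achievable values of $\limsup \ln R(T)/\ln T$, as given by Theorems 4 and 5.

| Delay of router 2 | 3 | 4 | 5 | 6 | 12 |
|---|---|---|---|---|---|
| Instant feedback | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |
| Delayed feedback | 2/3 | 1/2 | 2/5 | 0.3596… | 0.3596… |
| Delayed feedback, known horizon | 2/3 | 1/2 | 2/5 | 1/3 | 1/6 |

*Table 1: Optimal regret exponents of ε-greedy in the example.*

## 3 Analysis of the initial phase

We say that there is an *error at slot $t$* if $\overline X_*(t)\ge\min_{j\ne*}\overline X_j(t)$. For bounded delays, the bound of [1] on the probability of an error at slot $t_0$ is exponentially small in $t_0$. For heavy tails, the principle of [9, 10] leads to the following rate.

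**Theorem 1.** *Assume (RV) and that $\Delta/K$ is not an integer. For either initial strategy, as $t_0\to\infty$, the probability of an error at slot $t_0$ is*

$$t_0^{-\lceil\Delta/K\rceil(\alpha-1)+o(1)}.$$

An answered delay is at most $t_0$, and it is averaged over about $t_0/K$ interests. One outlier therefore moves the average by at most about $K$. If the best router received almost all interests, one outlier would move its average by at most about 1. The next section shows how much of this protection the algorithm obtains.

## 4 Tight regret bounds for the ε-greedy algorithms

We first determine how far the assumption of bounded delays in the logarithmic bound of [1] can be relaxed.

**Theorem 2.** *Consider the tuned algorithm. If $\mathbb E e^{sX}<\infty$ for some $s>0$, then for all sufficiently large $\varepsilon_0$,*

$$R(T)=\frac{K-1}{K}\,\varepsilon_0\ln T+O(1).$$

*Otherwise, $\limsup_{T\to\infty}\ln R(T)/\ln T=1$ for every $\varepsilon_0>0$ and every $t_0$.*

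Heavy tails thus call for more exploration. Put $k=\lceil\Delta\rceil$ and

$$\kappa(\gamma)=\min\left\{k(\alpha-1),\ \frac{\alpha-\gamma}{1-\gamma}\right\},\qquad 0\le\gamma<1.\tag{2}$$

**Theorem 3.** *Assume (RV) and that $\Delta$ is not an integer. Fix $t_0$, $\varepsilon_0>0$ and $\gamma\in[0,1)$, and let $\varepsilon_t=\min\{1,\varepsilon_0t^{\gamma-1}\}$. Then*

$$R(T)=\begin{cases}T\,(\ln T)^{-\kappa(0)+o(1)},&\gamma=0,\\[2pt] T^{\max\{\gamma,\ 1-\gamma\kappa(\gamma)\}+o(1)},&0<\gamma<1.\end{cases}$$

*Moreover, the probability of an error at slot $t$ is at most $n(t)^{-\kappa(\gamma)+o(1)}$.*

The two terms in (2) correspond to two ways of losing the best router until slot $T$.

- In a *burst*, $k$ outliers of order $n(T)$ are pending together. Each raises the average by almost 1.
- In a *cascade*, a small outlier removes the best router from use. A much larger outlier then arrives undiluted and prolongs the absence. A still larger one follows, and so on up to size $n(T)$.

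Theorem 3 also supports the preference of [1] for a short initial phase. For non-integer $\Delta>1$ we have $\lceil\Delta\rceil>\lceil\Delta/K\rceil$. With $\gamma$ close to 1, the error probability at slot $t$ is then smaller, by a power of $t$, than after $t$ slots of pure exploration.

Our main result optimizes over all schedules, with no monotonicity or regularity assumption. Define

$$\sigma=\frac1{1+k(\alpha-1)},\qquad \omega=\frac{\alpha+2-\sqrt{(\alpha+2)^2-8}}4,\qquad\beta=\max\{\sigma,\omega\}.$$

**Theorem 4.** *Assume (RV) and that $\Delta$ is not an integer. Schedules may depend on the delay distributions.*

*(i) Every schedule that does not depend on $T$ satisfies*

$$\limsup_{T\to\infty}\frac{\ln R(T)}{\ln T}\ge\beta.$$

*The schedule of Theorem 3 with $\gamma=\beta$ has $R(T)=T^{\beta+o(1)}$.*

*(ii) If the schedule may depend on $T$, the infimum of $R(T)$ is $T^{\sigma+o(1)}$.*

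For large gaps we have $\sigma<\omega$, so ignorance of the horizon costs a power of $T$. The exponent then stays at $\omega$ however large the gap becomes. Note that $\omega<1/(1+\alpha)<1/2$.

Finally, we give the algorithm more information. Under *instant feedback*, every cost is revealed in the next slot. Under *age counting*, the average is taken over all interests sent, and an unanswered interest contributes the time it has waited so far. The latter estimator is used in [5], within a confidence bound for a different algorithm.

**Theorem 5.** *Assume (RV) and that $\Delta$ is not an integer.*

*(i) Under instant feedback, Theorem 3 holds with $\kappa(\gamma)$ replaced by $\alpha-1$, and Theorem 4 holds with both $\beta$ and $\sigma$ replaced by $1/\alpha$.*

*(ii) Under age counting, every schedule that does not depend on $T$ satisfies*

$$\limsup_{T\to\infty}\frac{\ln R(T)}{\ln T}\ge\max\left\{\sigma,\frac1{1+\alpha}\right\}.$$

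Thus the rule of [1], which averages the answered interests only, has a strictly smaller optimal exponent than instant feedback whenever $\Delta>1$. For $\alpha$ close to 1 and a large enough gap, delays turn an almost linear regret into $o(\sqrt T)$. The same rule is strictly better than age counting whenever $k(\alpha-1)>\alpha$.

## 5 Conclusion

For a unique best router, the logarithmic bound for tuned ε-greedy forwarding extends exactly to the case in which its delay has an exponential moment. For regularly varying delays and a non-integer gap, we have found the optimal regret exponent over all deterministic schedules. The coupling of costs and delays weakens outliers. When the horizon is unknown, cascades limit this benefit.

For integer $\Delta$, the proofs of Theorems 3 and 4 give the upper bounds with $k=\Delta$ and the lower bounds with $k=\Delta+1$. We have not determined the exponent when these bounds differ. We have also not treated UCB or schedules that adapt to the observations.

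## A Appendix: Proofs

### A.1 Auxiliary material

Positive constants $c,C$ may change from line to line, and never depend on $t$ or $T$. We use Bernstein's inequality in the following form. If $S$ is a sum of independent variables with values in $[0,M]$ and $\mathbb ES\le\nu$, then

$$\mathbb P[|S-\mathbb ES|\ge z]\le2\exp\left\{-\frac{z^2}{2M(\nu+z/3)}\right\}.$$

The variable $Z(t)$ is a sum of independent Bernoulli variables, since Round Robin contributes a constant plus one Bernoulli variable. In particular, $\operatorname{Var}Z(t)\le n(t)$. Also, $1\le n(t)\le t$ for $t\ge K$.

Under (RV) we have the standard estimate

$$\mathbb P[c_1y<X\le c_2y]=y^{-\alpha+o(1)}\quad\text{for fixed }0<c_1<c_2\le\infty.\tag{3}$$

Since only one interest is sent per slot,

$$\text{interest } l \text{ of router } j \text{ is answered at slot } t \text{ whenever } N_j(t)\ge l+X_{j,l}.\tag{4}$$

**Tools for upper bounds.** Take $\theta\in(\mu_*,\mu_2)$. Take $\delta\in(0,1/5)$ so small that

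$$\theta\le\mu_2-\delta\qquad\text{and}\qquad\xi:=(1-\delta)\theta-\mu_*-\delta>0.$$

Note that $\xi$ can be made arbitrarily close to $\Delta$. Call slot $t$ *bad* if $*$ has no answered interest or $\overline X_*(t)>\theta$.

**Lemma 1.** *There is a random integer $L\ge1$, determined by the delays and with an exponentially decaying tail, with the following property. Whenever $N_j(t)\ge L$, at least $(1-\delta)N_j(t)$ interests of router $j$ are answered at slot $t$, and $\overline X_j(t)>\mu_j-\delta$.*

*Proof.* Choose $M$ such that $\mathbb P[X_{j,1}\le M]>1-\delta$ and $\mathbb E[X_{j,1}1\{X_{j,1}\le M\}]>\mu_j-\delta$ for all $j$. If $N_j(t)=y$, then by (4) all interests $l\le y-M$ with $X_{j,l}\le M$ are answered. By Bernstein's inequality, except with probability $Ce^{-cy}$, there are at least $(1-\delta)y$ such indices and their delays sum to more than $(\mu_j-\delta)y$. Let $L$ be one plus the largest exceptional $y$ over all routers, or 1 if there is none. ∎

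A greedy slot that is not bad can go to $j\ne*$ only while $N_j(t)<L$. Hence at most $KL$ such slots ever go to suboptimal routers, and

$$R(T)\le(K-1)n(T)+K\,\mathbb EL+\sum_{t<T}\mathbb P[t\text{ is bad}].\tag{5}$$

**Lemma 2.** *Fix $\eta\in(0,1)$. For each integer $y\ge1$, the inequality*

$$\sum_{l\le y}X_l1\{X_l\le y^{1-\eta}\}\le(\mu_*+\delta)y\tag{6}$$

*fails with probability at most $2e^{-cy^\eta}$. If $t$ is bad and $y=N(t)\ge L$ satisfies (6), then the delays of $*$ that are answered at $t$ and exceed $y^{1-\eta}$ sum to more than $\xi y$.*

*Proof.* The first claim is Bernstein's inequality with $M=y^{1-\eta}$. For the second, Lemma 1 shows that the answered delays sum to more than $(1-\delta)\theta y$. Subtract (6). ∎

**Tools for lower bounds.** Take $\varphi>\mu_2$.

**Lemma 3.** *There is an event $H$, determined by the initial choices and the delays of router 2, on which slot 0 goes to $*$ and $\overline X_2(t)\le\varphi$ for all $t\ge\varphi+1$. Its probability is at least some $p>0$ that does not depend on the schedule.*

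*Proof.* Let $H$ be the event that slots 0 and 1 go to routers $*$ and 2, and that $\sum_{l\le i}(X_{2,l}-\varphi)\le0$ for all $i$. The first condition has probability at least $K^{-2}$. The second is independent of it, and has positive probability because the random walk has negative drift.

On $H$, router 2 has an answer at every slot $t\ge\varphi+1$. If no answered delay exceeds $\varphi$, we are done. Otherwise, let $i$ be the largest index of an answered delay exceeding $\varphi$. An unanswered interest $l<i$ was sent earlier, so $X_{2,l}>X_{2,i}>\varphi$. The sum of $X_{2,l}-\varphi$ over the answered interests is therefore at most $\sum_{l\le i}(X_{2,l}-\varphi)\le0$. ∎

The pair $(H,Z(\cdot))$ is independent of the sequence $(X_l)$.

**Lemma 4.** *Let $B\ge\varphi+1$ be an integer. Suppose that $H$ holds and that, for all $t\le T$,*

$$B\le N(t)\le B+Z(t)\quad\Longrightarrow\quad\overline X_*(t)>\varphi.\tag{7}$$

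*Then $N(T)\le B+Z(T)$.*

*Proof.* We prove $N(t)\le B+Z(t)$ by induction. An exploratory slot changes both sides equally. A greedy slot with $N(t)<B$ leaves $N(t+1)\le B$. A greedy slot with $N(t)\ge B$ has $t\ge B$ and $\overline X_*(t)>\varphi\ge\overline X_2(t)$, so it does not go to $*$. ∎

**Lemma 5 (burst).** *Let $k'=\lfloor\Delta\rfloor+1$. There are $d,c,b_0>0$, independent of the schedule, such that if $b\ge b_0$, $n(T)\le db/2$ and $T\ge4b$, then*

$$R(T)\ge cT\,\big(b\,\mathbb P[b<X\le(1+d)b]\big)^{k'}.$$

*Proof.* Choose $\varphi\in(\mu_2,\mu_*+k')$ and $d\in(0,1/4]$ such that

$$\frac{k'+(1-2d)\mu_*}{1+4d}>\varphi.$$

Consider three independent events:

1. $H$ holds and $Z(T)\le db$.
2. At least $k'$ of the $X_l$ with $l\le db$ lie in $(b,(1+d)b]$.
3. $\sum_{db<l\le b}X_l1\{X_l\le db\}\ge(1-2d)\mu_*b$.

For large $b$, the first has probability at least $p/2$ by Chebyshev's inequality. The third has probability at least $1/2$ by the law of large numbers. Put $\pi=\mathbb P[b<X\le(1+d)b]$. Since $b\pi\le\mu_*$, the binomial formula bounds the probability of the second from below by $c(b\pi)^{k'}$.

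Suppose all three hold, and let $B=\lceil(1+2d)b\rceil$. If $B\le N(t)\le B+Z(t)$, then by (4) all delays counted in events 2 and 3 are answered. Also $N(t)\le(1+4d)b$. Thus (7) holds, and Lemma 4 gives $N(T)\le2b\le T/2$. ∎

Under (RV), it follows that for every $a>\alpha$ and all large $T$, uniformly over schedules,

$$R(T)\ge cT\,n(T)^{-k'(a-1)}.\tag{8}$$

Indeed, take $b=\max\{b_0,2n(T)/d\}$. If $T\ge4b$, use Lemma 5 and (3). Otherwise $n(T)>dT/8$, and (8) follows from (1).

### A.2 Proof of Theorem 1

Put $q=\lceil\Delta/K\rceil$ and $m=t_0/K$. Then $K(q-1)<\Delta<Kq$.

*Upper bound.* Choose $\theta,\delta$ with $(1-\delta)\xi>K(q-1)$, and fix $\eta\in(0,1)$. Outside an event of probability smaller than every power of $1/t_0$, we have $N_j(t_0)\ge(1-\delta)m\ge L$ for all $j$, and (6) holds for all $y\ge(1-\delta)m$.

An error then makes slot $t_0$ bad. By Lemma 2, the answered delays exceeding $N(t_0)^{1-\eta}$ sum to more than $(q-1)t_0$. Each is at most $t_0$, so there are at least $q$ of them. This has probability at most $(t_0\,\mathbb P[X>ct_0^{1-\eta}])^q$. Apply (3) and let $\eta\downarrow0$.

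*Lower bound.* Take $\varphi\in(\mu_2,\mu_*+Kq)$ and a small $d>0$. Consider three independent events:

1. $H$ holds, $Z(\lfloor2dt_0\rfloor)\ge dm$ and $|Z(t_0)-m|\le dm$.
2. At least $q$ of the $X_l$ with $l\le dm$ lie in $((1-3d)t_0,(1-2d)t_0]$.
3. $\sum_{dm<l\le(1-2d)m}X_l1\{X_l\le dm\}\ge(1-4d)\mu_*m$.

As in Lemma 5, their intersection has probability $t_0^{-q(\alpha-1)+o(1)}$. On it, the interests in event 2 are sent before slot $2dt_0$, so they are answered at $t_0$. Those counted in event 3 are answered by (4). Since $N(t_0)=Z(t_0)$, for small enough $d$ we get

$$\overline X_*(t_0)\ge\frac{Kq(1-3d)+(1-4d)\mu_*}{1+d}>\varphi\ge\overline X_2(t_0).\qquad∎$$

### A.3 Proof of Theorem 2

Here $n(t)=(\varepsilon_0/K)\ln t+O(1)$. If slot $t$ is bad, then $Z(t)<n(t)/2$, or $L>n(t)/2$, or $\sum_{l\le y}X_l>(1-\delta)\theta y$ for some $y\ge n(t)/2$.

Suppose that $X$ has an exponential moment. Since $(1-\delta)\theta>\mu_*$, Bernstein's inequality, Lemma 1 and Chernoff's bound show that each of these events has probability at most $Ce^{-cn(t)}$. The constant $c$ does not depend on $\varepsilon_0$. For $\varepsilon_0>K/c$ the sum in (5) is bounded. With (1), this proves the first claim.

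Suppose now that $X$ has no exponential moment. For every $\eta>0$ there are infinitely many integers $b$ with $\mathbb P[X=b+1]\ge e^{-\eta b}$. For such a large $b$, let $T$ be the largest integer with $n(T)\le db/2$, where $d$ is from Lemma 5. Then $\ln T=Kdb/(2\varepsilon_0)+O(1)$, and Lemma 5 gives

$$R(T)\ge cTe^{-k'\eta b}\ge cT^{1-2\varepsilon_0k'\eta/(Kd)}.$$

Let $\eta\downarrow0$. ∎

### A.4 Proof of Theorem 3

We first construct the cascade. It needs only an upper bound on $n(t)$, so it also applies to irregular schedules.

**Lemma 6 (cascade).** *Assume (RV). Let $a>\alpha$ and $0<g'<g<1$. For every fixed schedule with $n(t)=O(t^{g'})$, there is $c>0$ such that for all large $T$,*

$$R(T)\ge cT\,n(T)^{-(a-g)/(1-g)}.$$

*Proof.* Fix $\varphi>\mu_2$ and an integer $x>40\varphi$ with $\mathbb P[X=x]>0$. Let $b\ge x$ be a sufficiently large integer, independent of $T$.

*Step 1: the time scales.* Put $u_0=T$. Given $u_{i-1}$, let $m_i=n(u_{i-1})$. If $m_i\le9b$, stop and put $r=i-1$. Otherwise let $w_i=\lceil8\varphi m_i\rceil$, take the least $j\ge1$ with $n((j+1)w_i)\le2n(jw_i)$, and put

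$$v_i=jw_i,\qquad u_i=v_i+w_i.$$

If the indices $1,\dots,j-1$ all fail this test, then $2^{j-1}\le n(jw_i)\le jw_i$. So $j$ exists and is $O(\ln m_i)$. For large $b$ it follows that

$$m_{i+1}=n(u_i)\le C(m_i\ln m_i)^{g'}\le m_i^g\le m_i/2.$$

The construction therefore stops. Note also that $n(v_i)\ge m_{i+1}/2$.

*Step 2: the exploration event.* Require $H$, together with

$$Z(u_r)\le18b,\qquad Z(u_{i-1})\le2m_i\ \ (1\le i\le r),\qquad Z(v_i)\ge m_{i+1}/4\ \ (1\le i<r).$$

By Chebyshev's inequality, these conditions on $Z$ fail with total probability at most $1/(9b)+9\sum_{i\le r}1/m_i\le3/b$. For large $b$, the exploration event has probability at least $p/2$.

*Step 3: the delay event.* Let $J_i=(4\varphi m_i,8\varphi m_i]$. Require the following:

- $X_2=\dots=X_b=x$.
- If $r\ge1$, then $X_1\in J_r$. We call this delay outlier $r$.
- For each $1\le i<r$, some $l\in(m_{i+1}/8,m_{i+1}/4]$ has $X_l\in J_i$. We call this delay outlier $i$.

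These conditions involve disjoint sets of indices. By (3), for large $b$, outlier $r$ is present with probability at least $m_r^{-a}$, and outlier $i<r$ with probability at least $m_{i+1}m_i^{-a}$. For $r\ge1$, since $m_i\le m_1^{g^{i-1}}$, the delay event has probability at least

$$\mathbb P[X=x]^b\,m_1^{-a}\prod_{i=2}^rm_i^{1-a}\ \ge\ c\,m_1^{-a-(a-1)g/(1-g)}=c\,n(T)^{-(a-g)/(1-g)}.$$

The last bound also holds for $r=0$. The delay event is independent of the exploration event.

*Step 4: the best router is lost.* On both events we check (7) with $B=2b$. Let $t\le T$ and $2b\le N(t)\le2b+Z(t)$.

Suppose first that $Z(t)\le18b$. Interests $2,\dots,b$ are answered by (4), so $\overline X_*(t)\ge(b-1)x/(20b)>\varphi$.

Suppose next that $Z(t)>18b$. Then $t>u_r$, so $u_i<t\le u_{i-1}$ for some $1\le i\le r$. Hence $N(t)\le2Z(t)\le4m_i$. Outlier $i$ was sent before slot $v_i$: this follows from the bound on $Z(v_i)$ if $i<r$, and from $H$ if $i=r$. Its delay is at most $w_i$, so it is answered at $t$. Its delay also exceeds $4\varphi m_i$, so again $\overline X_*(t)>\varphi$.

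Lemma 4 now gives $N(T)\le2b+\max\{18b,2n(T)\}\le T/2$ for large $T$. ∎

We next show that no other scenario gives a worse exponent than a burst or a cascade. Choose $\theta$ and $\delta$ so that

$$\xi>\frac{k-1}{1-5\delta}.\tag{9}$$

This is possible because $k-1<\Delta$. For later use, we allow exploration to be switched off at a slot $\tau$.

**Lemma 7.** *Assume (RV). Use the schedule of Theorem 3 before slot $\tau\in[t_0,\infty]$, and $\varepsilon_t=0$ from $\tau$ on. For every $\lambda<\kappa(\gamma)$ there is $C$, independent of $\tau$, such that*

$$\mathbb P[\text{some slot }u\ge t\text{ is bad}]\le Cn(t)^{-\lambda}\qquad(t_0\le t\le\tau).$$

*Proof.* Let $0<\lambda<\kappa(\gamma)$. Choose $a\in(1,\alpha)$, a small $\eta>0$, and $g\in(0,\gamma)$ (or $g=0$ if $\gamma=0$) such that

$$\lambda<k\big(a(1-\eta)-1\big),\qquad\lambda<\frac{a-g}{1-g}.\tag{10}$$

Put $m=n(t)/2$ and $h=m^\eta$. We may assume that $m$ is large. We prove the bound $Cm^{-\lambda(1-\eta)}$. This suffices because $\lambda$ can be close to $\kappa(\gamma)$ and $\eta$ arbitrarily small.

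*Step 1: a good event.* Let $G$ be the event that $Z(t)\ge m$, that $KL\le\delta h$, and that for every integer $y\ge h$:

- (a) inequality (6) holds;
- (b) every interval of $y$ slots starting at or after slot $\delta y$ contains at most $\delta y$ exploratory slots;
- (c) if $\gamma>0$ and $\lceil\delta y\rceil\le t$, then $Z(\lceil\delta y\rceil)\ge y^g$.

For large $y$, condition (b) fails with probability at most

$$\sum_{u\ge\delta y}2^y(\varepsilon_0u^{\gamma-1})^{\delta y}\le e^{-y}.$$

If $\gamma>0$, condition (c) fails with probability at most $2e^{-cy^\gamma}$, by Bernstein's inequality. Likewise $\mathbb P[Z(t)<m]\le2e^{-cm}$. With Lemmas 1 and 2, this shows that $\mathbb P[G^c]$ is smaller than every power of $1/m$, uniformly in $\tau$.

*Step 2: tracing a bad slot backwards.* Suppose that $G$ holds and some slot $u\ge t$ is bad. Then $N(u)\ge m$. Let $t_1$ be the first bad slot with $N(t_1)\ge m$. Every earlier bad slot has $N<m$, and hence precedes $t$.

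We construct bad slots $t_1>t_2>\cdots$, and write $y_i=N(t_i)$. We stop at $t_i$ if $y_i<h$, or if at least $k$ delays of $*$ answered at $t_i$ exceed $y_i^{1-\eta}$.

Suppose we do not stop. By Lemma 2, at most $k-1$ answered delays have a sum exceeding $\xi y_i>0$. So $k\ge2$, and by (9) the largest of them, $Y=X_{l_i}$, satisfies

$$y_i<(1-5\delta)Y.$$

Let $s$ be the slot in which this interest was sent, so that $s+Y\le t_i$. The interval $[s+\delta Y,s+Y)$ contains at least $(1-\delta)Y-1$ slots. Among them:

- at most $y_i$ go to $*$;
- at most $\delta Y$ are exploratory, by (b);
- at most $KL\le\delta Y$ are greedy, not bad, and go to another router.

These account for fewer than $(1-3\delta)Y$ slots. The interval therefore contains a bad slot, which we take as $t_{i+1}$. At this slot, interest $l_i$ has been sent but is not yet answered. Since $\lceil\delta Y\rceil\le t_{i+1}<t$, condition (c) applies when $\gamma>0$. We obtain

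$$l_i\le y_{i+1},\qquad y_i^g\le y_{i+1}\le y_i,\qquad X_{l_i}>y_i.\tag{11}$$

For $g=0$, the bound $y_{i+1}\ge y_i^g$ is just $y_{i+1}\ge1$.

The construction stops at some $t_{r+1}$ with $r\ge0$. Interest $l_i$ is answered at $t_i$ but not at $t_{i+1}$. Hence $l_1,\dots,l_r$ are distinct, and they differ from all interests answered at $t_{r+1}$.

*Step 3: a union bound.* Let $x_i$ be the power of two with $x_i\le y_i<2x_i$. Then

$$x_1>m/2,\qquad x_i>h/2\ \text{ and }\ x_i^g/2\le x_{i+1}\le x_i\quad(1\le i\le r).\tag{12}$$

By (11), there are distinct indices $l_i<2x_{i+1}$ with $X_{l_i}>x_i$. Unless $x_{r+1}<h$, there are also $k$ further indices below $2x_{r+1}$ whose delays exceed $x_{r+1}^{1-\eta}$.

For fixed $x_1,\dots,x_{r+1}$, the existence of such indices concerns only the i.i.d. sequence $(X_l)$. We have $\mathbb P[X>x]\le Cx^{-a}$. By the first inequality of (10), the indices exist with probability at most

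$$C\,h^\lambda x_{r+1}^{-\lambda}\prod_{i=1}^r\big(Cx_{i+1}x_i^{-a}\big).\tag{13}$$

This includes the case $x_{r+1}<h$, where $h^\lambda x_{r+1}^{-\lambda}\ge1$.

Let $\rho=\min\{a-1,\ a-g-\lambda(1-g)\}$, which is positive by (10). Then

$$x_{i+1}x_i^{-a}\le Cx_i^{-\rho}\,(x_{i+1}/x_i)^\lambda.$$

For $\lambda\le1$ this follows from $x_{i+1}\le x_i$, and for $\lambda>1$ from $x_{i+1}\ge x_i^g/2$. The ratios telescope, so (13) is at most

$$Ch^\lambda x_1^{-\lambda}\prod_{i=1}^r\big(Cx_i^{-\rho}\big).$$

Given $x_i$, there are at most $1+\log_2x_i$ choices of $x_{i+1}$. Since $x_i>h/2$ is large, $Cx_i^{-\rho}(1+\log_2x_i)\le1/2$. Summing over all sequences satisfying (12), from the last term to the first, gives at most

$$Ch^\lambda\sum_{r\ge0}2^{-r}\sum_{j:\,2^j>m/2}2^{-j\lambda}\le Cm^{-\lambda(1-\eta)}.\qquad∎$$

We can now prove the theorem. We have $n(t)=\Theta(t^\gamma)$ for $\gamma>0$, and $n(t)=\Theta(\ln t)$ for $\gamma=0$. The upper bounds on $R(T)$ follow from (5) and Lemma 7 with $\tau=\infty$.

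Since $\Delta$ is not an integer, $k'=k$. Apply (8) and Lemma 6, and let $a\downarrow\alpha$ and $g\downarrow\gamma$. This gives $R(T)\ge T\,n(T)^{-\kappa(\gamma)-o(1)}$. With (1), the lower bounds follow.

Finally, an error at slot $t$ requires that $t$ is bad or that $N_j(t)<L$ for some $j$. The latter has probability at most $Ce^{-cn(t)}$, by Lemma 1 and Bernstein's inequality for the exploratory interests of each router. Lemma 7 bounds the former. ∎

### A.5 Proof of Theorem 4

*Part (ii).* By (1) and (8), for every $a>\alpha$ and uniformly over schedules,

$$R(T)\ge\max\{n(T),\ cT\,n(T)^{-k(a-1)}\}\ge cT^{1/(1+k(a-1))}.$$

Letting $a\downarrow\alpha$ gives the lower bound $T^{\sigma-o(1)}$.

For the upper bound, take $\gamma\in(\sigma,1)$ so close to 1 that $\kappa(\gamma)=k(\alpha-1)$. Use the schedule of Lemma 7 with $\tau=\lceil T^{\sigma/\gamma}\rceil$. Then $n(\tau)=\Theta(T^\sigma)$. By (5) and Lemma 7 with $t=\tau$,

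$$R(T)\le C\tau+CT^{1-\sigma\lambda}\qquad\text{for every }\lambda<k(\alpha-1).$$

Both exponents tend to $\sigma$ as $\gamma\uparrow1$ and $\lambda\uparrow k(\alpha-1)$.

*Part (i).* The function

$$f(g)=g+g\,\frac{\alpha-g}{1-g}=2g+\frac{(\alpha-1)g}{1-g}$$

is increasing on $[0,1)$. The equation $f(g)=1$ reads $2g^2-(\alpha+2)g+1=0$, and its root in this interval is $\omega$. Since $f(g)>(1+\alpha)g$ for $g>0$, we also get $\omega<1/(1+\alpha)$.

By part (ii), the upper limit in the theorem is at least $\sigma$. Suppose that it is smaller than $\omega$. Then there are $0<g'<g<\omega$ with $n(T)\le R(T)=O(T^{g'})$. Lemma 6 gives

$$R(T)\ge cT^{1-g(a-g)/(1-g)}.$$

Since $f(g)<1$, this exponent exceeds $g$ when $a$ is close to $\alpha$, which is a contradiction.

For $\gamma=\beta$ we have $\gamma+\gamma k(\alpha-1)\ge1$ and $f(\gamma)\ge1$. Hence $1-\gamma\kappa(\gamma)\le\gamma$, and Theorem 3 gives $R(T)=T^{\beta+o(1)}$. ∎

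### A.6 Proof of Theorem 5

In both variants, the estimate for router 2 is at most the average of all costs incurred at that router. So Lemmas 3 and 4 remain valid.

*Part (i).* Property (4) and Lemmas 1 and 2 also hold under instant feedback. Run the proof of Lemma 7 with $k=1$. Condition (9) becomes $\xi>0$, and the construction stops at $t_1$, so it does not use the arrival time of any outlier. This gives the upper bounds of Theorem 3 with $\kappa(\gamma)=\alpha-1$.

For the lower bounds, let $B=\max\{b_0,\lceil2n(T)\rceil\}$, where $b_0$ is a large integer. Require $H$, that $Z(T)\le B$, and that one of $X_1,\dots,X_B$ exceeds $2\varphi B$. For every $a>\alpha$, this has probability at least $cB^{1-a}$. Condition (7) then holds, so $N(T)\le2B$. If $T\ge4B$, we obtain (8) with $k'=1$. If $T$ is large and $T<4B$, the same bound follows from (1).

With (1), this bound gives the lower bounds of Theorem 3. It also gives $R(T)\ge T^{1/\alpha-o(1)}$ uniformly over schedules. The choice $\gamma=1/\alpha$ attains this exponent.

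*Part (ii).* The proof of Lemma 5 bounds the estimate from below by the sum of the answered delays divided by $N(t)$. This remains valid under age counting, so the exponent is at least $\sigma$.

Suppose that $n(T)\le R(T)=O(T^g)$ for some $0<g<1/(1+\alpha)$. Take $\varphi$, $x$ and a large $b$ as in Lemma 6, and put $m=\max\{9b,n(T)\}$. Require $H$, together with

$$Z(T)\le2m\qquad\text{and}\qquad Z(t)<\frac{t}{2\varphi}\ \text{ for all }t\ge b.$$

By Chebyshev's inequality, the conditions on $Z$ fail with probability at most $1/m+C\sum_{t\ge b}t^{g-2}$. This is below $p/2$ for large $b$.

Require also that $X_2=\dots=X_b=x$ and $X_1>4\varphi m$. For every $a>\alpha$, all the requirements hold together with probability at least $cm^{-a}$.

We check (7) with $B=2b$. If $Z(t)\le18b$, the argument of Lemma 6 applies. Otherwise $t>b$ and $N(t)\le2Z(t)$. The first interest was sent in slot 0, so it alone contributes

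$$\min\{X_1,t\}>2\varphi Z(t)\ge\varphi N(t).$$

Thus (7) holds, and $N(T)\le2b+2m\le T/2$ for large $T$. It follows that $R(T)\ge cT^{1-ga}$. For $a$ close to $\alpha$ we have $1-ga>g$, which is a contradiction. ∎

## References

[1] K. Avrachenkov and P. Jacko. CCN interest forwarding strategy as multi-armed bandit model with delays. INRIA Research Report 7917, arXiv:1204.0416, 2012.

[2] P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47:235–256, 2002.

[3] T. Lancewicki, S. Segal, T. Koren and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. arXiv:2106.02436, 2021.

[4] Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.

[5] O. Schlisselberg, I. Cohen, T. Lancewicki and Y. Mansour. Delay as payoff in MAB. arXiv:2408.15158, 2024.

[6] K. Liu and Q. Zhao. Adaptive shortest-path routing under unknown and stochastically varying link states. arXiv:1201.4906, 2012.

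[7] A. Kagrecha, J. Nair and K. Jagannathan. Statistically robust, risk-averse best arm identification in multi-armed bandits. arXiv:2008.13629, 2020.

[8] S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. arXiv:1209.1727, 2012.

[9] S. Borst and B. Zwart. Fluid queues with heavy-tailed M/G/∞ input. *Mathematics of Operations Research* 30:852–879, 2005.

[10] C. Kerriou and P. Mörters. The fewest-big-jumps principle and an application to random graphs. arXiv:2206.14627, 2022.
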